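\documentclass{ifacconf}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{natbib}

\def\Real{\mathbb{R}}
\newcommand{\Ltwo}{\boldsymbol{\rm L}_{2}}
\newcommand{\Ltwoe}{\boldsymbol{\rm L}_{2e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{frontmatter}

\title{A single environment suffices in the converse passivity theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Converse passivity theorems infer passivity of a plant from its stability with all passive environments. This paper shows that one environment is enough. For each port dimension we construct a fixed lossless system, a unit mass driven through a position-dependent transmission, that attains the worst closed-loop $\Ltwo$-gain over all passive environments for every causal time-invariant plant, linear or not. Finiteness of the worst gain is characterized for all causal plants. If the plant is recurrent, a weak form of fading memory, the condition is strict passivity, with weights when there are several independent ports. Without recurrence even passivity may fail. For time-invariant recurrent plants with one port, exact conditions and plant-independent tests are also given for bounded environments and for loops with a single disturbance.
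\end{abstract}

\end{frontmatter}

\section{Introduction}

A strictly passive plant has finite gain in feedback with every passive environment; see e.g.\ \cite{Sch17}. This is the usual reason for making a controlled robot passive at its interaction port. The \emph{converse} question is whether the designer has any other choice. For linear time-invariant (LTI) plants it was treated by \cite{ColHog88} in the scalar case and by \cite{KhoKao21} in the multivariable case. For nonlinear state-space models, \cite{Str15} showed that a suitable passive environment can draw an arbitrary amount of energy from a non-passive plant.

The starting point of this paper is the main theorem of \cite{KhoSch17}. It asserts that a bounded time-invariant, possibly nonlinear, plant has finite gain with all bounded passive environments exactly when it is strictly passive. The journal version \citep{KhoSch18} assumes a gain bound that is uniform over the environments and restricts the plant to a class of linear maps. It leaves state-space and network versions open. Both statements need a further hypothesis, as Section 5 shows. On the small-gain side, necessity for nonlinear systems is known under fading memory \citep{Sha91,ShaZha93}, and in general if the gain is replaced by the conditional gain of \cite{Fre04}. All these results quantify over a whole class of environments, and the destabilizing one depends on the plant.

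Our main result (Sections 3 and 4) removes this quantifier. We construct a smooth function $g$ such that the single mechanical system
\[
\ddot q=g(q)^\top v,\qquad w=g(q)\dot q
\]
is the \emph{worst} passive environment for every causal time-invariant plant. A fixed first-order linear time-varying system has the same property. We determine exactly when the worst gain is finite. For plants that are also recurrent, meaning that an experiment can be nearly reproduced after a suitable pause, the outcome is that \emph{finite gain with this one mass is equivalent to strict passivity}. Linearity, boundedness and a uniform gain bound are not assumed. The result covers detectable state-space systems and plants with several independently terminated ports. Two further versions treat bounded environments and loops with one disturbance. Section 5 shows that the test environment can be neither LTI nor memoryless.

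Several ingredients come from earlier work. Reproducing a prescribed signal by a modulated storage element is the energy-tank construction; see \cite{Str15} and \cite{Cal22}. Functions with dense translates go back to \cite{Bir29}. Concatenating widely separated experiments is the mechanism behind the lossless S-procedure \citep{MegTre93}, its nonlinear form \citep{SavPet95}, and the necessity proofs of \cite{Sha91,Sha94}.

\section{Notation and preliminaries}

Let $\Ltwo$ and $\Ltwoe$ be the spaces of square-integrable and locally square-integrable functions $[0,\infty)\to\Real^n$. Write
\[
\ip{u}{y}_T:=\int_0^T u(t)^\top y(t)\,dt,\qquad \|u\|_T^2:=\ip{u}{u}_T .
\]
Truncation to $[0,T)$ is denoted by $P_T$, delay by $\tau$ is denoted by $S_\tau$, and $s_+:=\max(s,0)$.

A \emph{system} is a map $\Sigma:\Ltwoe\to\Ltwoe$ with $\Sigma0=0$ that is causal, i.e.\ $P_T\Sigma P_T=P_T\Sigma$ for all $T$. It is \emph{time-invariant} if it commutes with every $S_\tau$. It has gain at most $K$ if $\|\Sigma u\|_T\le K\|u\|_T$ for all $u,T$, and is then called \emph{bounded}. It is \emph{passive} if $\ip{u}{\Sigma u}_T\ge0$ for all $u,T$. It is \emph{strictly passive}, respectively \emph{output strictly passive}, if the right-hand side can be replaced by $\epsilon\|(u,\Sigma u)\|_T^2$, respectively $\epsilon\|\Sigma u\|_T^2$, for some $\epsilon>0$.

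Fix a splitting $\Real^n=\Real^{n_1}\times\dots\times\Real^{n_m}$ into \emph{ports}, indicated by superscripts. An \emph{environment} is a system $\Sigma_2=\mathrm{diag}(\Sigma_2^1,\dots,\Sigma_2^m)$ with passive blocks. For $m=1$, the setting of \cite{KhoSch17}, this is any passive system. The feedback interconnection with a plant $\Sigma_1$ is
\begin{equation}\label{eq:FB}
y=\Sigma_1u,\quad w=\Sigma_2v,\quad e_1=u+w,\quad e_2=v-y .
\end{equation}
Every pair $u,v\in\Ltwoe$ determines a solution of \eqref{eq:FB}. We put $z:=(u,y)$ and $e:=(e_1,e_2)$.

\begin{defn}
The \emph{closed-loop gain} $\gamma(\Sigma_1,\Sigma_2)$ is the least $\gamma$ such that $\|z\|_T\le\gamma\|e\|_T$ for all solutions of \eqref{eq:FB} and all $T$, and is $\infty$ if there is none. The \emph{worst gain} $\Gamma(\Sigma_1)$ is its supremum over all environments.
\end{defn}

Since $(v,w)=(e_2+y,e_1-u)$, this gain is finite exactly when the gain from $e$ to $(y,w)$ is. As in \cite{KhoSch18}, it is a bound on all solutions, and well-posedness is a separate matter; see Remark~\ref{rem:wp}.

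\begin{lem}\label{lem:dist}
For signals $u,y$ of equal dimension let
\[
D_T(u,y):=\tfrac12\big(\|u+y\|_T-\|u-y\|_T\big)_+ .
\]
The minimum of $\|(u+w,v-y)\|_T$ subject to $\ip{v}{w}_T\ge0$ is $D_T(u,y)$. Moreover, $\ip{u}{y}_T\le D_T(u,y)\|(u,y)\|_T$.
\end{lem}

\begin{pf}
Let $\alpha:=\|u+y\|_T$, $\beta:=\|u-y\|_T$ and $e:=(u+w,v-y)$. The constraint says $\|v-w\|_T\le\|v+w\|_T$, and
\begin{align*}
e_1-e_2&=(u+y)-(v-w),\\
e_1+e_2&=(u-y)+(v+w).
\end{align*}
Hence $\alpha-\beta\le\|e_1-e_2\|_T+\|e_1+e_2\|_T\le2\|e\|_T$. If $\alpha\le\beta$, the minimum $0$ is attained at $(v,w)=(y,-u)$. Otherwise equality holds when $v-w$ and $v+w$ have norm $(\alpha+\beta)/2$ and the directions of $u+y$ and $y-u$ (any direction if $\beta=0$). Finally, $4\ip{u}{y}_T=(\alpha-\beta)(\alpha+\beta)$ and $\alpha+\beta\le2\|(u,y)\|_T$. \hfill$\qed$
\end{pf}

In particular, every solution of \eqref{eq:FB} satisfies
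\begin{equation}\label{eq:basic}
\ip{u^i}{y^i}_t\le\|e^i\|_t\,\|z^i\|_t\qquad\text{for all } i,\ t .
\end{equation}

\begin{defn}
A system $\Sigma$ is \emph{recurrent} if, for all $u,u'\in\Ltwoe$ and $T,T'>0$,
\[
\liminf_{\tau\to\infty}\big\|\big(\Sigma(P_Tu+S_\tau u')\big)(\tau+\cdot)-\Sigma u'\big\|_{T'}=0 .
\]
\end{defn}

No rate and no uniformity in $u,u'$ are required. Bounded LTI systems are recurrent, because $\Sigma P_Tu\in\Ltwo$. An \emph{experiment} on $\Sigma$ is a triple $(u,y,T)$ with $y=\Sigma u$.

\begin{lem}\label{lem:rep}
Let $(u_j,y_j,T_j)$, $j=1,\dots,N$, be experiments on a recurrent system $\Sigma$. There are disjoint intervals $I_j=[\tau_j,\tau_j+T_j)$, with $0=\tau_1<\dots<\tau_N$, such that the following holds. If $U$ equals $S_{\tau_j}u_j$ on each $I_j$ and is zero elsewhere, then $Y:=\Sigma U$ equals $y_1$ on $I_1$ and
\begin{equation}\label{eq:rep}
\sum_j\|Y(\tau_j+\cdot)-y_j\|_{T_j}\le1 .
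\end{equation}
\end{lem}

\begin{pf}
Choose the $\tau_j$ successively, using recurrence to make the $j$th term at most $2^{-j}$. By causality, later choices do not change earlier terms. \hfill$\qed$
\end{pf}

Whenever this lemma is used, $R:=\tau_N+T_N$, $Z:=(U,Y)$, and $\bar Y$ is the signal equal to $S_{\tau_j}y_j$ on each $I_j$ and zero elsewhere. By \eqref{eq:rep},
\begin{equation}\label{eq:low}
\|Y\|_R\ge\|\bar Y\|_R-1,\qquad \|Z\|_R\ge\|(U,\bar Y)\|_R-1 .
\end{equation}

\section{Universal lossless environments}

This section constructs two environments, each of which can imitate any passive system after a delay. For a single port, define the maps $v\mapsto w$
\begin{align*}
C_b:&\quad \dot x=b(t)^\top v,\quad w=b(t)x,\quad x(0)=0,\\
M_g:&\quad \ddot q=g(q)^\top v,\quad w=g(q)\dot q,\quad q(0)=\dot q(0)=0 .
\end{align*}
Here $b\in\Ltwoe$, and $g$ is locally Lipschitz with at most linear growth, so solutions exist for all time. The supply $\ip{v}{w}_t$ equals $x(t)^2/2$ and $\dot q(t)^2/2$, respectively, so both systems are lossless. The first is linear and the second is time-invariant. For several ports put $C_b:=\mathrm{diag}(C_{b^i})$ and $M_g:=\mathrm{diag}(M_{g^i})$. The Cauchy--Schwarz inequality gives
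\begin{equation}\label{eq:cont}
\|C_bv-C_{b'}v\|_T\le\|b-b'\|_T\big(\|b\|_T+\|b'\|_T\big)\|v\|_T .
\end{equation}
In particular, $C_b$ is bounded if $b\in\Ltwo$.

\begin{defn}
A smooth $g:\Real\to\Real^n$ of at most linear growth is a \emph{universal profile} if $g^i(0)\ne0$ for all $i$ and, for every continuous $h:\Real\to\Real^n$ and all $r,\eta>0$, there is $a>0$ with $|g(a+s)-h(s)|<\eta$ for $|s|\le r$.
\end{defn}

To construct one, list all pairs $(p_k,r_k)$, $k\ge1$, of a polynomial map with rational coefficients and a positive integer. Add $p_0:=(1,\dots,1)$ and $r_0:=1$. Let $f_k$ be smooth, compactly supported and equal to $p_k$ on $[-r_k,r_k]$, and set
\[
g(s):=\sum_{k\ge0}f_k(s-a_k),\qquad a_0=0 .
\]
Let $a_k\to\infty$ so fast that the supports are disjoint and the $k$th lies to the right of $\max|f_k|$ for $k\ge1$. This gives linear growth, and Weierstrass' theorem gives the approximation property. \emph{From now on $g$ is a fixed universal profile.}

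The next lemma bounds the cost of charging an energy tank from rest.

\begin{lem}\label{lem:tank}
Let $\kappa\ge0$ and $\ip{v^i}{w^i}_t\ge-\kappa$ for all $i$ and $t\le T$. For every $\eta>0$ there are $\tilde v$ and a compactly supported Lipschitz $b$ with
\[
\|(\tilde v,C_b\tilde v)-(v,w)\|_T\le2\sqrt{m\kappa}+\eta .
\]
In addition, each $b^i$ is a nonzero constant near $t=0$, and each state $x^i$ is positive on $(0,T]$.
\end{lem}

\begin{pf}
It suffices to treat one port. Let $\eta'>0$ and $E:=\kappa+\eta'$. Choose a smooth pair $(v',w')$, compactly supported in $(0,T)$, within $\eta'$ of $(v,w)$ and so close to it that $\ip{v'}{w'}_t>-E$ on $[0,T]$. Choose $\delta<T/2$ such that the pair vanishes on $[0,2\delta]$, and a unit vector $\nu$.

On $[0,\delta]$ put $b:=\nu/\sqrt\delta$ and $\tilde v:=\sqrt{2E/\delta}\,\nu$, so that $x(t)=\sqrt{2E}\,t/\delta$. On $(\delta,2\delta]$ put $\tilde v:=0$ and let $b$ decrease linearly to $0$. On $(2\delta,T]$ put
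\[
\tilde v:=v',\qquad x(t):=\sqrt{2E+2\ip{v'}{w'}_t},\qquad b:=w'/x .
\]
Then $\dot x=b^\top\tilde v$ throughout, and $bx=w'$ on $(2\delta,T]$. The function $b$ is Lipschitz, and we extend it beyond $T$ with compact support. The pair $(\tilde v,C_b\tilde v)$ differs from $(v',w')$ only on $[0,2\delta]$, where its squared norm is $2E+\frac23E+\frac23E\le4E$. Take $\eta'$ small. \hfill$\qed$
\end{pf}

\begin{thm}\label{thm:univ}
Let $\Omega$ be $C_g$ or $M_g$, and let $\ip{v^i}{w^i}_t\ge0$ for all $i$ and $t\le T$. For every $\eta>0$ there are $\tau\ge0$ and $\hat v\in\Ltwoe$ with
\[
\|(\hat v,\Omega\hat v)-S_\tau(v,w)\|_{\tau+T}<\eta .
\]
\end{thm}

\begin{pf}
By Lemma~\ref{lem:tank} with $\kappa=0$, we may assume that $w=C_bv$, with $b$ and $x$ as in that lemma.

For $\Omega=C_g$ take $\hat v:=S_\tau v$. Then $C_g\hat v=S_\tau C_{g(\tau+\cdot)}v$, and by \eqref{eq:cont} it suffices to choose $g(\tau+\cdot)$ close to $b$ on $[0,T]$.

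For $\Omega=M_g$ consider first one port. We find a position from which the mass reproduces $(v,w)$, and then move the mass there at negligible cost.

The function $q(t):=\int_0^tx$ is strictly increasing on $[0,T]$. Define $h$ by $h(q(t)):=b(t)$ and extend it by constants outside $[0,q(T)]$. Since $b$ is constant on some $[0,\delta]$ and $x$ is bounded away from zero on $[\delta,T]$, the function $h$ is Lipschitz, with constant $\ell$ say. Also $h(0)\ne0$, and
\[
\ddot q=h(q)^\top v,\qquad w=h(q)\dot q\qquad\text{on }[0,T].
\]
Choose $a_k>0$ such that
\[
\eta_k:=\max_{|s|\le q(T)+1}|g(a_k+s)-h(s)|\to0 .
\]
Let $a_k+q_k$ be the motion of the mass under the input $v$, started at rest at $a_k$. Put $\theta_k:=|q_k-q|+|\dot q_k-\dot q|$. As long as $\theta_k\le1$,
\[
\theta_k(t)\le\int_0^t\big((1+\ell|v|)\theta_k+\eta_k|v|\big)\,ds .
\]
By Gronwall's inequality $\theta_k\to0$ uniformly on $[0,T]$, so the outputs $g(a_k+q_k)\dot q_k$ converge uniformly to $w$. Fix $a=a_k$ such that the output error has norm less than $\eta/2$ and $g(a)\ne0$.

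Choose $0<\mu<a/2$ such that $g$ has no zero in $[0,\mu]\cup[a-\mu,a]$. Starting at rest at $0$, accelerate with $\ddot q=1$ until $q=\mu$, coast until $q=a-\mu$, and brake with $\ddot q=-1$. The mass stops at $a$. This motion is produced by the bounded input $v_0=\ddot q\,g(q)/|g(q)|^2$, with $v_0=0$ while coasting and after stopping. Let $w_0$ be the output. Both signals have compact support.

For $\lambda>0$, the slowed motion $q(\lambda t)$ is produced by the input $\lambda^2v_0(\lambda t)$ and has output $\lambda w_0(\lambda t)$. This pair has squared $\Ltwo$-norm
\[
\lambda^3\|v_0\|_{\Ltwo}^2+\lambda\|w_0\|_{\Ltwo}^2 ,
\]
which is less than $\eta^2/4$ for small $\lambda$. Let $\hat v$ be this input up to any time $\tau$ after arrival, followed by $S_\tau v$. This proves the claim for one port, for \emph{every} sufficiently large $\tau$. For $m$ ports, use the tolerance $\eta/\sqrt m$ and a common $\tau$. \hfill$\qed$
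\end{pf}

\section{One environment as a necessary and sufficient test for stable interaction}

We now state the main result. Its first two parts hold for every system $\Sigma_1$. Condition \eqref{eq:peak} plays the role for passivity that the conditional gain of \cite{Fre04} plays for the small-gain theorem.

\begin{thm}\label{thm:main}
Let $\Sigma_1$ be a system.
\begin{enumerate}
\item[(i)] $\Gamma(\Sigma_1)<\infty$ if and only if there is $\epsilon_0>0$ such that every experiment $(u,y,T)$ satisfies
\begin{equation}\label{eq:peak}
\max_{i}\ \max_{0\le t\le T}\ \ip{u^i}{y^i}_t\ \ge\ \epsilon_0\|z\|_T^2 .
\end{equation}
\item[(ii)] $\Gamma(\Sigma_1)=\sup_{b\in\Ltwo}\gamma(\Sigma_1,C_b)$. In particular, the worst gain is unchanged if only bounded environments are admitted.
\item[(iii)] If $\Sigma_1$ is time-invariant, then
\[
\Gamma(\Sigma_1)=\gamma(\Sigma_1,M_g)=\gamma(\Sigma_1,C_g).
\]
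\end{enumerate}
\end{thm}

\begin{pf}
(i) For sufficiency, \eqref{eq:basic} and \eqref{eq:peak} give $\epsilon_0\|z\|_T\le\|e\|_T$ for every environment. For necessity, let $\kappa$ be the left-hand side of \eqref{eq:peak}, and apply Lemma~\ref{lem:tank} to $(v,w)=(y,-u)$. The solution of \eqref{eq:FB} determined by $u,\tilde v$ and $\Sigma_2=C_b$ has $\|e\|_T\le2\sqrt{m\kappa}+\eta$. As $\eta$ is arbitrary, $\|z\|_T^2\le4m\Gamma(\Sigma_1)^2\kappa$.

(iii) Let $\Omega$ be $M_g$ or $C_g$, and put $\gamma:=\gamma(\Sigma_1,\Omega)$. Clearly $\gamma\le\Gamma(\Sigma_1)$, so we may assume $\gamma<\infty$. Take any environment, any solution of \eqref{eq:FB}, and $T,\eta>0$. Theorem~\ref{thm:univ} applied to $(v,w)$ gives $\tau$ and $\hat v$. By time-invariance, the solution determined by $S_\tau u$ and $\hat v$ in the loop with $\Omega$ has plant signals $S_\tau z$. Its disturbance is within $\eta$ of $S_\tau e$ on $[0,\tau+T]$. Hence $\|z\|_T\le\gamma(\|e\|_T+\eta)$, and letting $\eta\to0$ gives $\Gamma(\Sigma_1)\le\gamma$.

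(ii) Argue as in (iii), with $\tau=0$ and with Lemma~\ref{lem:tank} for $\kappa=0$ in place of Theorem~\ref{thm:univ}. \hfill$\qed$
\end{pf}

By (iii), a time-invariant plant that has finite gain with each passive environment automatically has a gain bound common to all of them.

\begin{rem}\label{rem:wp}
Suppose that $\Sigma_1$ is Lipschitz on each $\Ltwo[0,T]$. Then $u=e_1-C_b(e_2+\Sigma_1u)$ is a contraction equation on successive intervals on which $\int|b|^2$ is small. So the loop with any $C_b$, including $C_g$, has a unique solution for each $e$, depending causally on $e$. For such plants the tests with $C_b$ and $C_g$ are unchanged if well-posedness is made part of stability.
\end{rem}

For one port, \eqref{eq:peak} differs from strict passivity only in using the largest supply up to time $T$ instead of the final one. The difference disappears when experiments can be repeated.

\begin{thm}\label{thm:rec}
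Let $\Sigma_1$ be recurrent. Then $\Gamma(\Sigma_1)<\infty$ if and only if there are $d_1,\dots,d_m,\epsilon>0$ such that every experiment satisfies
\begin{equation}\label{eq:weighted}
\sum_i d_i\ip{u^i}{y^i}_T\ge\epsilon\|z\|_T^2 .
\end{equation}
Moreover, with the infimum taken over experiments with $\|z\|_T\ne0$,
\begin{equation}\label{eq:formula}
\Gamma(\Sigma_1)^{-2}=\inf\ \frac{\sum_iD_T(u^i,y^i)^2}{\|z\|_T^2}.
\end{equation}
\end{thm}

\begin{pf}
For sufficiency, \eqref{eq:basic} and \eqref{eq:weighted} give $\epsilon\|z\|_T\le(\max_id_i)\|e\|_T$.

For necessity, take $\epsilon_0$ from \eqref{eq:peak} and $0<\epsilon<\epsilon_0$. Let $\mathcal A\subset\Real^m$ consist of the vectors with entries $\ip{u^i}{y^i}_T-\epsilon\|z\|_T^2$, one for each experiment. Suppose that a finite sum of elements of $\mathcal A$ has only negative entries. Let $Q$ be the sum of the corresponding values $\|z\|_T^2$. Then $Q>0$, and the total supply of these experiments at each port is less than $\epsilon Q$. Apply Lemma~\ref{lem:rep} to $k$ rounds of this list. An incomplete round supplies at most $Q/2$, and $\|U\|_R\le\sqrt{kQ}$. Hence, for $t\le R$,
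\[
\ip{U^i}{Y^i}_t\le\ip{U^i}{\bar Y^i}_t+\|U\|_R\le k\epsilon Q+\tfrac12Q+\sqrt{kQ}.
\]
Since $\|Z\|_R\ge\sqrt{kQ}-1$, this contradicts \eqref{eq:peak} for large $k$.

It follows that the convex hull of $\mathcal A$ misses the open negative orthant: otherwise the coefficients of a convex combination could be made rational and their denominators cleared. By separation there is $d\ge0$ with $\sum_id_i=1$ and $d^\top a\ge0$ for all $a\in\mathcal A$. This is \eqref{eq:weighted} with nonnegative weights. Replacing $d_i$ by $d_i+\epsilon$ gives positive weights and the constant $\epsilon/2$.

In \eqref{eq:formula}, the inequality $\ge$ is Lemma~\ref{lem:dist} applied at each port. For the reverse inequality assume $\Gamma(\Sigma_1)<\infty$, fix an experiment, and put $D^2:=\sum_iD_T(u^i,y^i)^2$. By Lemma~\ref{lem:dist} there is $(v,w)$ with $\ip{v^i}{w^i}_T\ge0$ for all $i$ and $\|(u+w,v-y)\|_T=D$. Repeat the experiment $N$ times. Let $(V,W)$ equal $S_{\tau_j}(v,w)$ on each $I_j$ and $(Y,0)$ elsewhere. Then
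\[
\|(U+W,V-Y)\|_R\le\sqrt N D+1,
\]
and $\ip{V^i}{W^i}_t\ge-\kappa$ with $\kappa:=\|v\|_T\|w\|_T$, independently of $N$. Lemma~\ref{lem:tank} with $\eta=1$ and \eqref{eq:low} give
\[
\sqrt N\|z\|_T-1\le\Gamma(\Sigma_1)\big(\sqrt ND+2+2\sqrt{m\kappa}\big).
\]
Letting $N\to\infty$ yields $\|z\|_T\le\Gamma(\Sigma_1)D$. \hfill$\qed$
\end{pf}

Together, the two theorems give the converse passivity theorem announced in the introduction. It applies in particular to state-space plants
\begin{equation}\label{eq:ss}
\dot x=f(x)+B(x)u,\quad y=h(x)+J(x)u,\quad x(0)=0 .
\end{equation}
We assume that the data are locally Lipschitz, that $f(0)=0$ and $h(0)=0$, and that solutions exist on $[0,\infty)$ for all $u\in\Ltwoe$. Call \eqref{eq:ss} \emph{detectable} if every zero-input solution with $y\in\Ltwo$, from any initial state, has $\liminf_{t\to\infty}|x(t)|=0$.

\begin{cor}\label{cor:one}
Let $m=1$, and let $\Sigma_1$ be either time-invariant and recurrent, or a detectable system \eqref{eq:ss}. Then $\gamma(\Sigma_1,M_g)<\infty$ if and only if $\Sigma_1$ is strictly passive. In that case, with $\epsilon_*\in(0,\frac12]$ the largest strict passivity constant,
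\[
\gamma(\Sigma_1,M_g)^2=\frac{2}{1-\sqrt{1-4\epsilon_*^2}} .
\]
The same holds with $C_g$ in place of $M_g$.
\end{cor}

\begin{pf}
In the recurrent case, combine Theorems~\ref{thm:main}(iii) and~\ref{thm:rec}. The formula follows from \eqref{eq:formula}: if $\ip{u}{y}_T=s\|z\|_T^2$ with $s\ge0$, then $\|u\pm y\|_T^2=(1\pm2s)\|z\|_T^2$, so
\[
D_T(u,y)^2=\tfrac12\big(1-\sqrt{1-4s^2}\big)\|z\|_T^2 .
\]
System \eqref{eq:ss} is time-invariant, so by Theorem~\ref{thm:main} either side of the equivalence implies $\Gamma(\Sigma_1)<\infty$. It remains to deduce recurrence. Taking $\Sigma_2=0$ and $v=y$ shows that $\Sigma_1$ is bounded. The output for the input $P_Tu$ is therefore in $\Ltwo$, and $x(\tau_k)\to0$ for some $\tau_k\to\infty$. Continuous dependence on the initial state over $[0,T']$ now gives recurrence. \hfill$\qed$
\end{pf}

For \eqref{eq:ss}, strict passivity is in turn equivalent to the existence of a nonnegative storage function on the reachable set, vanishing at $0$, for the supply rate $u^\top y-\epsilon|z|^2$. The required supply of \cite{Wil72} is such a function.

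The theorem of \cite{KhoSch17} is worded for \emph{bounded} environments, with a closed-loop gain that may depend on the environment. Strict passivity is not necessary for that property, as $\Sigma_1=0$ shows. Nor can one bounded environment test it, since each has finite gain with $-cI$ for small $c>0$. We show that the multiples of one bounded environment do, and we find the exact condition. This needs a replacement for the energy tank whose gain is under control.

\begin{lem}\label{lem:bdd}
Let $v_*\ne0$ and $w_*$ in $\Ltwo[0,T]$ satisfy $\ip{v_*}{w_*}_T\ge0$ and $\|w_*\|_T\le L\|v_*\|_T$. Take finitely many disjoint intervals of length $T$, and let $(V,W)$ be a copy of $(v_*,w_*)$ on each and zero elsewhere. There is a linear passive system $\Lambda$ of gain at most
\[
K(L):=3L+(1+2L)^2
\]
which ignores its input and has zero output off the intervals, and satisfies $\|\Lambda V-W\|_{\Ltwo}\le c$. The constant $c$ depends only on $L$ and $\|v_*\|_T$.
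\end{lem}

\begin{pf}
By scaling assume $\|v_*\|_T=1$, and let $\sigma:=\ip{v_*}{w_*}_T\in[0,L]$. Replacing $w_*$ by $w_*-\sigma v_*$ does not increase its norm, and is undone by adding the static gain $\sigma$ on the intervals. It therefore suffices to obtain the gain $K(L)-L$ when $\sigma=0$.

In that case $H(t):=1+3L+2\ip{V}{W}_t\ge1+L$. On the intervals consider the system with scalar state $\xi$ given by
\[
r=v-V\xi,\qquad H\dot\xi=(V+W)^\top r,\qquad w=r+W\xi .
\]
Off the intervals put $r=w=0$ and keep $\xi$ constant. Then
\[
\tfrac{d}{dt}\big(\tfrac12H\xi^2\big)=V^\top W\xi^2+\xi(V+W)^\top r=v^\top w-|r|^2 ,
\]
so that
\begin{equation}\label{eq:r}
\|r\|_t^2\le\ip{v}{w}_t+\tfrac12(1+3L)\xi(0)^2 .
\end{equation}
Let $\|\cdot\|_I$ be the $\Ltwo$-norm on one of the intervals $I$. There, $\xi$ varies by at most $\|V+W\|_I\|r\|_I/(1+L)\le\|r\|_I$. Also $\min_I|\xi|\le\|V\xi\|_I\le\|v\|_I+\|r\|_I$. Hence $\max_I|\xi|\le\|v\|_I+2\|r\|_I$, while $\|w\|_I\le\|r\|_I+L\max_I|\xi|$. Summing over the intervals with Minkowski's inequality gives, in the norm of $\Ltwo$,
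\begin{equation}\label{eq:w}
\|w\|\le L\|v\|+(1+2L)\|r\| .
\end{equation}
Let $\Lambda$ be this system with $\xi(0)=0$. By \eqref{eq:r} it is passive and $\|r\|^2\le\|v\|\|w\|$. Therefore
\[
(1+2L)\|r\|\le\tfrac12\|w\|+\tfrac12(1+2L)^2\|v\|,
\]
and \eqref{eq:w}, with causality, gives the gain $2L+(1+2L)^2$.

For $\xi(0)=1$ and $v=V$, the solution is $\xi\equiv1$, $w=W$. By linearity, $W-\Lambda V$ is the output for $\xi(0)=1$ and $v=0$. By \eqref{eq:r} and \eqref{eq:w}, its norm is at most $(1+2L)\sqrt{(1+3L)/2}$. \hfill$\qed$
\end{pf}

\begin{thm}\label{thm:bdd}
Let $m=1$. There is a linear passive system $\Delta$ of gain at most $1$, depending only on $n$, such that the following are equivalent for every time-invariant recurrent $\Sigma_1$.
\begin{enumerate}
\item[(a)] $\gamma(\Sigma_1,\Sigma_2)<\infty$ for each bounded passive $\Sigma_2$.
\item[(b)] $\gamma(\Sigma_1,k\Delta)<\infty$ for $k=1,2,\dots$
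\item[(c)] For every $L>0$ there is $\epsilon>0$ such that $\ip{u}{y}_T\ge\epsilon\|y\|_T^2$ for all experiments with $\|u\|_T\le L\|y\|_T$.
\end{enumerate}
\end{thm}

\begin{pf}
For each integer $R\ge1$, restrict the linear passive systems of gain at most $1$ to $[0,R]$. These restrictions form a bounded set of operators on a separable Hilbert space, so they have a countable subset that is dense in the strong operator topology. List the members of all these subsets. Place them on consecutive time intervals of the matching lengths, each acting only on the input in its own interval. This defines $\Delta$.

If $\Lambda$ is linear and passive with gain at most $k$, then for all $v,T,\eta$ there is $\tau$ with $\|k\Delta S_\tau v-S_\tau\Lambda v\|_{\tau+T}<\eta$. As in the proof of Theorem~\ref{thm:main}(iii), it follows that
\begin{equation}\label{eq:kD}
\gamma(\Sigma_1,\Lambda)\le\gamma(\Sigma_1,k\Delta).
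\end{equation}

(c)$\Rightarrow$(a). Let $\Sigma_2$ have gain at most $K>0$, and put $L:=2K$. If $\|u\|_T\le L\|y\|_T$, then \eqref{eq:basic} gives $\epsilon\|y\|_T\le(1+L)\|e\|_T$. Otherwise
\[
\|u\|_T\le\|e_1\|_T+K\|e_2+y\|_T\le(1+K)\|e\|_T+\tfrac12\|u\|_T .
\]
In both cases $\|z\|_T$ is at most a fixed multiple of $\|e\|_T$.

(a)$\Rightarrow$(b) is immediate.

(b)$\Rightarrow$(c). Fix $L$ and an integer $k\ge K(L+1)$. Put $\gamma:=\gamma(\Sigma_1,k\Delta)$, and choose $0<\epsilon\le1$ with $\gamma\epsilon<1$. Suppose that an experiment has $\|u\|_T\le L\|y\|_T$ and $\ip{u}{y}_T<\epsilon\|y\|_T^2$. Then $\|y\|_T\ne0$. Repeat it $N$ times, and apply Lemma~\ref{lem:bdd} on the intervals $I_j$ to $v_*=y$ and $w_*=\epsilon y-u$, with $L+1$ in place of $L$.

Here $V=\bar Y$ and $U+W=\epsilon\bar Y$. Since $\Lambda$ ignores its input off the intervals, \eqref{eq:rep} gives $\|\Lambda Y-\Lambda V\|_R\le k$. The solution determined by $U$ and $v=Y$ in the loop with $\Lambda$ thus has $e_2=0$ and
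\[
\|e_1\|_R=\|U+\Lambda Y\|_R\le\epsilon\sqrt N\|y\|_T+c+k .
\]
By \eqref{eq:low} and \eqref{eq:kD}, $\sqrt N\|y\|_T-1\le\gamma\|e_1\|_R$. This is false for large $N$. \hfill$\qed$
\end{pf}

Condition (c) implies passivity and is strictly weaker than output strict passivity. Indeed, $G(s)=(s+1)/(s^2+s+1)$ satisfies
\[
\mathrm{Re}\,G(j\omega)=|G(j\omega)|^2/(1+\omega^2),
\]
so it is not output strictly passive. Since $G(j\omega)\to0$, for each $L$ there is $\epsilon>0$ with $\mathrm{Re}\,G\ge\epsilon(2|G|^2-L^{-2})$ at all frequencies. Parseval's identity applied to $P_Tu$ then gives (c). Thus output strict passivity, stated to be necessary for LTI plants in \cite[Prop.~11 of the arXiv version]{KhoKao21}, can fail in continuous time as $\omega\to\infty$.

The last version concerns loops with $e_2=0$, the usual situation in robotics. The environment must then be driven by the plant alone. Let $\gamma_0(\Sigma_1,\Sigma_2)$ be the gain from $e_1$ to $y$ over the solutions of \eqref{eq:FB} with $e_2=0$.

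\begin{thm}\label{thm:e2}
Let $m=1$, $\gamma>0$, and let $\Sigma_1$ be time-invariant and recurrent. The following are equivalent.
\begin{enumerate}
\item[(a)] $\gamma_0(\Sigma_1,\Sigma_2)\le\gamma$ for every passive $\Sigma_2$.
\item[(b)] $\gamma_0(\Sigma_1,C_g)\le\gamma$.
\item[(c)] $\ip{u}{y}_T\ge\gamma^{-1}\|y\|_T^2$ for every experiment.
\end{enumerate}
In particular, $\gamma_0(\Sigma_1,C_g)<\infty$ if and only if $\Sigma_1$ is output strictly passive.
\end{thm}

\begin{pf}
If (c) holds, then $\ip{e_1}{y}_T=\ip{u}{y}_T+\ip{w}{v}_T\ge\gamma^{-1}\|y\|_T^2$, which gives (a). Clearly (a) implies (b).

Suppose that (c) fails. Then some experiment has $\ip{u}{y}_T<\rho\|y\|_T^2$ with $0<\rho<1/\gamma$, and $\|y\|_T\ne0$. Put $w_*:=\rho y-u$ and $\kappa:=(\|y\|_T+1)\|w_*\|_T$. Repeat the experiment $N$ times, and let $W$ be a copy of $w_*$ on each $I_j$ and zero elsewhere. Since $\ip{y}{w_*}_T>0$, \eqref{eq:rep} gives $\int_T^tY^\top W\ge-\kappa$ for $T\le t\le R$.

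On $[0,T)$ put $b:=\sqrt{2\kappa+1}\,y/\|y\|_T^2$. Because $Y=y$ there, the input $Y$ drives the state of $C_b$ to $x(T)=\sqrt{2\kappa+1}$. On $[T,R]$ put
\[
x(t):=\Big(2\kappa+1+2\int_T^tY^\top W\Big)^{1/2},\qquad b:=W/x .
\]
Then $\dot x=b^\top Y$ and $C_bY=W$ on $[T,R]$. Hence $U+C_bY$ equals $\rho\bar Y$ on $[T,R]$, while on $[0,T)$ it does not depend on $N$. By \eqref{eq:low} and $\gamma\rho<1$,
\[
\|Y\|_R>\gamma\|U+C_bY\|_R
\]
for large $N$. The translates $g(\tau+\cdot)$ are dense in $\Ltwo[0,R]$, so by \eqref{eq:cont} this inequality persists with $b$ replaced by one of them. The solution determined by $S_\tau U$ and $S_\tau Y$ in the loop with $C_g$ then has $e_2=0$ and violates (b). \hfill$\qed$
\end{pf}

\section{Necessity of the assumptions}

The first example shows that recurrence cannot be omitted from Theorem~\ref{thm:rec}.

\begin{exmp}
Let $n=1$, and let $\phi$ be smooth, supported in $[1,2]$, with $\int\phi^2=9$. Define $\Sigma_1$ by $y=u+p$, where
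\[
p(t):=\phi\big(\|u\|_{t-1}^2\big)\,u(t-1)\quad\text{for }t\ge1,
\]
and $p:=0$ before. This system is bounded and time-invariant, and $\|p\|_T\le3$ by a change of variables. Put $\xi:=\|u\|_T^2$. Since $p=0$ until $\|u\|_t$ reaches $1$,
\[
\max_{t\le T}\ip{u}{y}_t\ge\max\big\{\min(\xi,1),\ \xi-3\sqrt\xi\big\}\ge\xi/36 .
\]
Thus $\Gamma(\Sigma_1)<\infty$ by Theorem~\ref{thm:main}(i). However, $u=\sqrt2$ on $[0,1)$ and $u=-p/2$ on $[1,2)$ give $\ip{u}{y}_2=2-9/4<0$. So $\Sigma_1$ is not passive, and the theorem of \cite{KhoSch17} does not hold as stated, even with a uniform gain bound.

A linear variant takes $p(t):=3u(t-1)$ on $[1,2)$ and $p:=0$ elsewhere. With $\alpha:=\|u\|_{\min(1,T)}$, the largest supply is at least $\max\{\alpha^2,\xi-3\alpha\sqrt\xi\}\ge\xi/36$. The input equal to $1$ on $[0,1)$ and $-1$ on $[1,2)$ has supply $-1$. This plant is the sum of $-2I$ and the linear passive map $u\mapsto3u+p$. Hence \cite[Thm.~3.2]{KhoSch18} also needs a further hypothesis in the time-varying case, and recurrence is a sufficient one.
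\end{exmp}

The environments $M_g$ and $C_g$ have memory, and each is either nonlinear or time-varying. The second example shows that this is unavoidable: all LTI and all memoryless environments together do not detect a lack of passivity.

\begin{exmp}
Let $n=1$, and let $\Sigma_1$ be
\[
\dot x=-x+u_+,\qquad y=u+u_++20x,\qquad x(0)=0 .
\]
It is time-invariant and recurrent, with $x\ge0$ and $\|z\|_T\le23\|u\|_T$. The input $u=1$ on $[0,1)$, followed by $u=-10x$, has total supply
\[
2+20\mathrm e^{-1}-50(1-\mathrm e^{-1})^2<0 .
\]
So $\Sigma_1$ is not passive, and $\gamma(\Sigma_1,M_g)=\infty$.

Let $\Sigma_2$ be passive and LTI. It is bounded on each $\Ltwo[0,T]$, as is every everywhere-defined monotone linear operator, so it commutes with convolutions. Let $A$ be convolution with $20\mathrm e^{-21t}$, and put $F:=I-A$. Then $F$ has gain at most $2$, its inverse $1+20/(s+1)$ has gain $21$, and $Fy=Fu+u_+$. The kernel of $A$ is positive with integral less than $1$, so
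\[
\ip{Fu}{u_+}_T\ge\|u_+\|_T^2-\ip{Au_+}{u_+}_T\ge0 .
\]
Since $\ip{Fv}{Fw}_T=\ip{Fv}{\Sigma_2Fv}_T\ge0$, Lemma~\ref{lem:dist} applied to the filtered signals gives
\[
\|Fu\|_T^2\le\ip{Fu}{Fy}_T\le4\|e\|_T\|z\|_T .
\]
As $\|z\|_T\le23\cdot21\,\|Fu\|_T$, the closed-loop gain is bounded independently of $\Sigma_2$.

Now let $\Sigma_2$ be passive and memoryless, so that $v(t)w(t)\ge0$ almost everywhere. Where $u>0$ we have $y\ge u$. There, either $w\ge0$ and $e_1\ge u$, or $v\le0$ and $e_2\le-u$. Hence $u_+\le|e|$ and $\|y-u\|_T\le21\|e\|_T$. By \eqref{eq:basic},
\[
\|u\|_T^2=\ip{u}{y}_T-\ip{u}{y-u}_T\le44\|e\|_T\|u\|_T ,
\]
which is again a uniform bound.
\end{exmp}

\section{Conclusions}

One mass per port, with a transmission fixed in advance, is the worst passive environment for every causal time-invariant plant. If the plant is also recurrent, finite gain with this environment is equivalent to strict passivity, weighted when there are several ports. Without recurrence, the exact condition involves the largest supply instead of the final one. The universal profile is a mathematical device, and the proofs give no bound on the time it takes to reveal a lack of passivity. Finding such bounds for restricted classes of plants remains open, as does extending Theorems~\ref{thm:bdd} and~\ref{thm:e2} to plants that are not recurrent.

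\end{document}
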